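\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\nnz}{nnz}
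\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Random Phase Sampling with an Application to\\ Complex $\ell_p$-Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for $\ell_p$-regression are usually designed for real data.
Feng, Roosta and Woodruff gave a reduction from the complex problem to the real
one that loses a factor of $1+\epsilon$ and, for finite $p$, runs in input
sparsity time. We give a short elementary proof of this result. For finite $p$,
we sample equations, rotate each by a random phase, and keep its real part. The
sampling probabilities come from Gram--Schmidt on a shortened matrix, and the
only inequality quoted from probability is the scalar Chernoff bound. For
$p=\infty$, a classical polygon approximation replaces the factor
$2^{\tilde\cO(1/\epsilon^2)}$ in the running time by $\epsilon^{-1/2}$.
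\end{abstract}

\section{Introduction}
A large regression problem is often solved by first replacing it with a more
convenient problem that has nearly the same objective. This approach is well
developed over the reals \citep{ddhkm,cw,lmp}. Over the complex numbers, the
modulus of each residual is a Euclidean length in the plane, so for $p\neq2$ a
real $\ell_p$ solver does not apply directly.

\paragraph{Complex Regression.}
Given $\A\in\CC^{n\times d}$ and $\bb\in\CC^n$, the problem is
\begin{equation}\label{eq:obj}
  \min_{\x\in\CC^d}\|\A\x-\bb\|_p .
\end{equation}
The subject of this paper is the main regression theorem of
\citet[Theorem~5]{frw}. It provides, with probability $0.98$, a real
$\ell_p$-regression instance whose minimizer solves \eqref{eq:obj} within a
factor of $1+\epsilon$. The time is $\cO(\nnz(\A)+\poly(d/\epsilon))$ for
constant $p\in[1,\infty)$, and $\cO(2^{\tilde\cO(1/\epsilon^2)}\nnz(\A))$ for
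$p=\infty$.

Their argument uses Auerbach bases and $\ell_p$ leverage scores to separate heavy
rows from light ones. Heavy rows are handled by Dvoretzky's theorem, and light
rows by truncating Gaussians, Bernstein's inequality and a net. The running time
relies on earlier algorithms for well-conditioned bases. The case $p=\infty$ uses
Dvoretzky's theorem again, followed by an embedding of $\ell_1$ into $\ell_\infty$.

\paragraph{Phases and Row Sampling.}
It is classical that $|z|$ can be recovered from the real numbers $\re(\omega z)$,
$|\omega|=1$, by taking their maximum or an $L_p$ average. The maximum has long
been used in complex Chebyshev approximation \citep{bdm,gr,sn}, and our case
$p=\infty$ is the discretization of \citet{sn}. For finite $p$, writing out many
phases for every row would multiply $\nnz(\A)$ by a function of $\epsilon$, which
the theorem does not allow.

We therefore sample. Importance sampling followed by a net argument goes back to
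\citet{sch} and \citet{blm}; see also \citet{ddhkm} and \citet{ls}. Our sampling
probabilities use two ideas of \citet[Sections~4.2 and~5]{lmp}. One is to merge
blocks of rows by random linear combinations. The other is that $\ell_2$ scores
can reduce an $\ell_p$ problem to $n^{1-\Omega(1)}\poly(d)$ rows. Much smaller
samples for sums of powers of Euclidean norms are known through block Lewis
weights and chaining \citep{jlls,mo}, but the reduction does not need them.

\paragraph{Contributions.}
We prove the reduction from first principles, including its running time. All
rows are treated by the same rule, and the sketched objective is a sum of bounded
i.i.d.\ variables with exactly the right mean. No Dvoretzky theorem,
well-conditioned basis, Lewis weights, matrix concentration or earlier subspace
embedding is used. The whole proof is Facts~\ref{f:chernoff} and~\ref{f:net},
Lemma~\ref{l:weights} and Theorem~\ref{t:main}.

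Our sketch differs from Algorithm~3 of \citet{frw}, while meeting all the
guarantees of their theorem. Some change is necessary, because that algorithm
fails on simple inputs with its printed parameters. Appendix~\ref{a:gauss} gives
the examples, repairs the algorithm, and proves the repaired version as well.
Appendix~\ref{a:hess} records a short derivation of their Hessian sampling
theorem. The main proof uses neither appendix.

\paragraph{Notation.}
We write $\A_i$ for the $i$-th row of $\A$ and $\nnz(\A)$ for its number of
non-zero entries. As in \citet{frw}, we assume $\nnz(\A)\ge n$; otherwise replace
$\nnz(\A)$ by $\nnz(\A)+n$. Constants and degrees of polynomials may depend on $p$.
Operations on real numbers, including random draws, have unit cost. Throughout,
\[
  k=d+1,\qquad \M=[\A\ \ \bb]\in\CC^{n\times k},\qquad
  V=\{\M\mathbf{v}:\mathbf{v}\in\CC^k\}.
\]
The space $V$ contains every residual $\A\x-\bb$ and has real dimension at most
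$2k$. A \emph{unit vector} is one with $\|\y\|_p=1$.

\begin{definition}[Dominating weights]
Let $p<\infty$. Numbers $w_1,\dots,w_n\geq 0$ \emph{dominate} $V$ if
$|y_i|^p\le w_i$ for every $i$ and every unit vector $\y\in V$.
\end{definition}

\section{Sampling Weights in Input Sparsity Time}
In this section $p<\infty$ and $\alpha=1/(4p)$. The weights $w_i=1$ dominate $V$
and have sum $n$. We only need to improve this sum by a small power of $n$, and
we may lose any power of $d$ in doing so.

\begin{algorithm}[H]
\caption{Construct Dominating Weights}\label{alg:weights}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\M\in\CC^{n\times k}$, $p\in[1,\infty)$
\STATE Split $[n]$ into $\lceil n/k^2\rceil$ blocks of size at most $k^2$, and let
  $j(i)$ be the block containing $i$
\STATE Set $w_1=\dots=w_n=0$
\FOR{$r=\lceil4p\rceil$ independent rounds}
  \STATE Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[-1,1]$
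  \STATE Form the matrix $\Z$ with one row $\Z_j=\sum_{i:\,j(i)=j}\xi_i\M_i$ for each block $j$
  \STATE Compute an orthonormal basis $\Q$ for the column span of $\Z$ by Gram--Schmidt
  \STATE Add $4k\,n^{1/2-\alpha}\|\Q_{j(i)}\|_2$ to $w_i$, for each $i\in[n]$
\ENDFOR
\STATE \textbf{Output:} $w_1,\dots,w_n$ and $W=\sum_iw_i$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:weights}
Algorithm~\ref{alg:weights} takes $\cO(\nnz(\A)+k^2)$ time and returns weights
with $W\le4rk^{5/2}n^{1-\alpha}$. They dominate $V$ with probability at least $255/256$.
\end{lemma}

\begin{proof}
A round reads $\M$ once and spends $\cO(\lceil n/k^2\rceil k^2)=\cO(n+k^2)$ further
time. In each round $\sum_i\|\Q_{j(i)}\|_2^2\le k^2\|\Q\|_F^2\le k^3$, so
$\sum_i\|\Q_{j(i)}\|_2\le k^{3/2}n^{1/2}$. This gives the bound on $W$.

Fix $i$, and fix a unit vector $\y\in V$ that maximizes $|y_i|$. By H\"older's inequality,
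$\|\y\|_2\le n^{1/2-2\alpha}\|\y\|_{2p}\le n^{1/2-2\alpha}$. In a given round, put
$z_j=\sum_{l:\,j(l)=j}\xi_ly_l$. The vector $\z$ lies in the column span of $\Z$,
and $\|\z\|_2\le k\|\y\|_2$ by Cauchy--Schwarz on each block. Hence
\begin{equation}\label{eq:pool}
  |z_{j(i)}|\le\|\Q_{j(i)}\|_2\,\|\z\|_2\le k\,n^{1/2-2\alpha}\|\Q_{j(i)}\|_2 .
\end{equation}
Let $\eta=n^{-\alpha}/4$. Once the other multipliers are fixed, the event
$|z_{j(i)}|<\eta|y_i|$ confines $\xi_i$ to an interval of length $2\eta$, so it has
probability at most $\eta$. Except with probability $\eta^r\le1/(256n)$, some round
therefore has $|y_i|\le|z_{j(i)}|/\eta$, and then \eqref{eq:pool} gives
$|y_i|^p\le|y_i|\le w_i$. A union bound over $i$ finishes the proof.
\end{proof}

\section{Reducing Complex Regression to Real Regression}
We use two standard facts.

\begin{fact}[Chernoff bound]\label{f:chernoff}
If $X$ is a sum of independent $[0,1]$-valued random variables and $0<\delta<1$,
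then $\Pr(|X-\E X|>\delta\,\E X)\le2\exp(-\delta^2\,\E X/3)$.
\end{fact}

\begin{fact}[Nets]\label{f:net}
Let $0<\epsilon<1$, and let $E\subseteq\CC^n$ be a real subspace of dimension at most
$D$. There is a set $\cN\subseteq E$ of at most $(9/\epsilon)^D$ unit vectors with the
following property. If $T:E\to\R^t$ is real-linear and
$\bigl|\|T\y\|_p-1\bigr|\le\epsilon/3$ on $\cN$, then
$\bigl|\|T\y\|_p-1\bigr|\le\epsilon$ for all unit vectors $\y\in E$.
\end{fact}

\begin{proof}
Take a maximal $\epsilon/3$-separated set of unit vectors, in the $\ell_p$ distance.
Comparing volumes bounds its size by $(1+6/\epsilon)^D$. Every unit vector is within
$\epsilon/3$ of this set, so the operator norm $K$ of $T$ satisfies $K\le4/3+K/3$.
Thus $K\le2$, and the error at any unit vector is at most $\epsilon/3+K\epsilon/3\le\epsilon$.
\end{proof}

Let $\omega$ be uniform on the unit circle and, for $p<\infty$, let
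$\mu=\E|\re\omega|^p$, a positive constant. Rotation invariance gives
\begin{equation}\label{eq:phase}
  \E|\re(\omega z)|^p=\mu|z|^p\qquad\text{for all }z\in\CC .
\end{equation}
A row and a phase together define one real equation in the unknowns $(\re\x,\im\x)$, since
\begin{equation}\label{eq:row}
  \re\bigl(\omega(\A_i\x-b_i)\bigr)
  =\re(\omega\A_i)\re\x-\im(\omega\A_i)\im\x-\re(\omega b_i).
\end{equation}

\begin{algorithm}[H]
\caption{Phase Sampling for Complex $\ell_p$-regression}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\A\in\CC^{n\times d}$, $\bb\in\CC^n$, $\epsilon\in(0,1)$, $p\in[1,\infty]$
\IF{$p<\infty$}
  \STATE Run Algorithm~\ref{alg:weights}, and set
    $t=\lceil27W\mu^{-1}\epsilon^{-2}(2k\ln(9/\epsilon)+6)\rceil$
  \STATE For $s\in[t]$, draw an index $i_s$ with $\Pr(i_s=i)=w_i/W$ and a uniform phase
    $\omega_s$, all independently
  \STATE Define $(T\y)_s=\bigl(W/(t\mu w_{i_s})\bigr)^{1/p}\re(\omega_sy_{i_s})$
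\ELSE
  \STATE Set $m=\lceil\pi/\sqrt{2\epsilon}\,\rceil$
  \STATE Define $(T\y)_{i,\omega}=\re(\omega y_i)$ for every $i\in[n]$ and every $m$-th root of unity $\omega$
\ENDIF
\STATE \textbf{Output:} the real instance $\min\|T(\A\x-\bb)\|_p$, written out using \eqref{eq:row}
\end{algorithmic}
\end{algorithm}

Since $\M\ne0$, we have $W>0$ almost surely, so the sampling step is well defined.

\begin{theorem}\label{t:main}
Fix $p\in[1,\infty]$. With probability at least $0.99$, the real instance returned by
Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
  (1-\epsilon)\|\A\x-\bb\|_p\le\|T(\A\x-\bb)\|_p\le(1+\epsilon)\|\A\x-\bb\|_p
  \qquad\text{for all }\x\in\CC^d .
\end{equation}
In particular, if the algorithm is run with $\epsilon/3$, every minimizer of the real
instance solves \eqref{eq:obj} within a factor of $1+\epsilon$. For $p<\infty$ the
running time is $\cO(\nnz(\A)+\poly(d/\epsilon))$. For $p=\infty$ the algorithm is
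deterministic and takes $\cO(\nnz(\A)/\sqrt\epsilon)$ time.
\end{theorem}

\begin{proof}
The claim about minimizers follows from \eqref{eq:main} because
$(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

\textbf{Case 1: $p<\infty$.}
Condition on weights that dominate $V$, and fix a unit vector $\y\in V$. The variables
$X_s=|\re(\omega_sy_{i_s})|^p/w_{i_s}$ are independent and lie in $[0,1]$. Since $y_i=0$
whenever $w_i=0$, identity \eqref{eq:phase} gives
\[
  \E X_s=\sum_{i:\,w_i>0}\frac{w_i}{W}\cdot\frac{\mu|y_i|^p}{w_i}=\frac{\mu}{W}.
\]
So $X=\sum_sX_s$ has mean $t\mu/W$, and $\|T\y\|_p^p=X/\E X$. As $|u-1|\le|u^p-1|$ for
$u\ge0$, Fact~\ref{f:chernoff} gives
\[
  \Pr\Bigl(\bigl|\|T\y\|_p-1\bigr|>\frac\epsilon3\Bigr)
  \le2\exp\Bigl(-\frac{\epsilon^2t\mu}{27W}\Bigr)\le2e^{-6}(9/\epsilon)^{-2k}.
\]
A union bound over the net of Fact~\ref{f:net}, with $E=V$ and $D=2k$, proves
\eqref{eq:main}. The total failure probability is at most $1/256+2e^{-6}<0.01$.

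\textbf{Case 2: $p=\infty$.}
Some $m$-th root of unity rotates any given $z$ to within angle $\pi/m$ of the positive
real axis. Therefore
\[
  |z|\ge\max_{\omega^m=1}|\re(\omega z)|\ge\cos(\pi/m)|z|
  \ge\Bigl(1-\frac{\pi^2}{2m^2}\Bigr)|z|\ge(1-\epsilon)|z| .
\]
Applying this to each coordinate of $\A\x-\bb$ proves \eqref{eq:main}.

\textbf{Running time.}
For $p=\infty$, we write $m=\cO(\epsilon^{-1/2})$ rotated copies of each sparse row.
For $p<\infty$, the weights and their prefix sums take $\cO(\nnz(\A)+k^2)$ time. Each
sample then costs $\cO(\log n)$ to draw by binary search and $\cO(k)$ to write out.
Lemma~\ref{l:weights} gives $t\le n^{1-\alpha}\poly(d/\epsilon)$, so the samples cost
at most $n^{1-\alpha/2}P$ in total, where $P=\poly(d/\epsilon)$. Finally,
\begin{equation}\label{eq:absorb}
  n^{1-\alpha/2}P\le\max\{n,\,P^{2/\alpha}\}\le\nnz(\A)+\poly(d/\epsilon),
\end{equation}
because the left side is a weighted geometric mean of $n$ and $P^{2/\alpha}$.
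\end{proof}

\begin{remark}
The output can be passed to any real solver. For $p<\infty$, it is short enough that
solving it also fits in the stated time. \citet[Theorem~50]{cw} solve a real
$t\times2d$ instance within a factor of $1+\epsilon$, with constant probability, in
$\cO(td\log t)+\poly(d/\epsilon)$ time. This is $\cO(n+\poly(d/\epsilon))$ by
\eqref{eq:absorb}. After rescaling $\epsilon$, the best of a constant number of runs
solves \eqref{eq:obj} within a factor of $1+\epsilon$ with overall probability at least $0.98$.
\end{remark}

\section{Conclusion}
A random phase turns a complex residual into a real one with the correct $p$-th
moment, so ordinary importance sampling carries out the reduction. Very rough weights
suffice for input sparsity time. The cost of this simplicity is the additive term
$P^{8p}$ in \eqref{eq:absorb}, whose degree we have not tried to optimize.

\appendix
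\section{The Gaussian Sketch}\label{a:gauss}
Algorithm~3 of \citet{frw} multiplies each pair $(\re y_i,\im y_i)$ by an independent
Gaussian block. For finite $p$, the block has many rows if the pair is heavy and one
row if it is light.

\paragraph{Why the Printed Parameters Must Change.}
First, the threshold for being heavy must depend on $\epsilon$. Take $p=2$, $d=1$ and
$\A=(1,1,1)^\top$, and let $\bb$ list the cube roots of unity. The printed threshold is
$1$. The real form of $[\A\ \ \bb]$ has orthogonal columns and leverage scores at most
$2/3$, so every pair is light and the output does not depend on $\epsilon$. Its minimizer
almost surely differs from the unique optimum $0$. The success probability thus tends to
$0$ with $\epsilon$.

Second, for $p=\infty$, independent blocks whose size depends only on $\epsilon$ do not
suffice. Take $\A=(1,\dots,1)^\top$ and $\bb=(1,0,\dots,0)^\top$, with optimal cost $1/2$.
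As $n\to\infty$, some block has an arbitrarily large least singular value. This drives the
sketched minimizer to $0$, where the true cost is $1$.

\paragraph{One Estimate for Heavy and Light Rows.}
Let $p<\infty$ and $\nu=(\E|g|^p)^{1/p}$ for a standard Gaussian $g$. Given positive
integers $t_1,\dots,t_n$ and independent standard Gaussians $g_{is},g'_{is}$, define
\[
  (G\y)_{is}=\nu^{-1}t_i^{-1/p}\,(g_{is}\re y_i+g'_{is}\im y_i),\qquad i\in[n],\ s\in[t_i].
\]

\begin{proposition}\label{p:gauss}
Let $0<\epsilon<1$, let $E\subseteq\CC^n$ be a real subspace of dimension at most $D$, and let
$\gamma=\bigl(c\,\epsilon^2/(D\ln(9/\epsilon))\bigr)^p$ for a sufficiently small constant
$c=c(p)>0$. Suppose that $|y_i|^p\le\gamma t_i$ for all $i$ and all unit vectors $\y\in E$.
Then, with probability at least $0.99$, $\bigl|\|G\y\|_p-1\bigr|\le\epsilon$ for all such $\y$.
\end{proposition}

\begin{proof}
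Fix a unit vector $\y\in E$ and put $a_{is}=|y_i|^p/t_i$. These numbers sum to $1$ and are at
most $\gamma$. For a standard Gaussian vector $\h$, the variable $\nu\|G\y\|_p$ has the
distribution of
\[
  f(\h)=\Bigl(\sum a_{is}|h_{is}|^p\Bigr)^{1/p}
  \le\Bigl(\sum a_{is}|h_{is}|^{2p}\Bigr)^{1/(2p)}\le L\|\h\|_2,\qquad L=\gamma^{1/(2p)}.
\]
As $f$ is a seminorm, it is $L$-Lipschitz. Gaussian concentration gives
$\Pr(|f-\E f|>u)\le2e^{-u^2/(2L^2)}$. Since $(\E f^p)^{1/p}=\nu$, integrating this tail gives
$|\E f-\nu|\le(\E|f-\E f|^p)^{1/p}=\cO(L)$, which is at most $\nu\epsilon/6$ for small $c$. Hence
\[
  \Pr\bigl(\bigl|\|G\y\|_p-1\bigr|>\epsilon/3\bigr)
  \le2e^{-\nu^2\epsilon^2/(72L^2)}\le0.01\,(9/\epsilon)^{-D}
\]
for small $c$, and Fact~\ref{f:net} applies.
\end{proof}

\paragraph{The Repaired Algorithm.}
For $p<\infty$, take $E=V$ and $D=2k$, and run Algorithm~\ref{alg:weights}. Call $i$ heavy if
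$w_i>\gamma$. Set $t_i=\lceil1/\gamma\rceil$ for heavy $i$ and $t_i=1$ otherwise. If the weights
dominate $V$, the hypothesis of Proposition~\ref{p:gauss} holds, so $G$ satisfies
\eqref{eq:main} with overall probability at least $0.98$. At most $W/\gamma$ indices are heavy.
The time is therefore $\cO(\nnz(\A)+k^2+kW/\gamma^2)$, which is
$\cO(\nnz(\A)+\poly(d/\epsilon))$ by \eqref{eq:absorb}.

For $p=\infty$, apply Proposition~\ref{p:gauss} with exponent $1$ and $E=\CC$. With probability
$0.99$, it gives a block $G$ with $m=\cO(\epsilon^{-2}\ln(9/\epsilon))$ rows such that
$\|Gz\|_1=(1\pm\epsilon)|z|$ for all $z$. Use this \emph{same} block for every pair, and write
$\|Gz\|_1=\max_{\sigma\in\{\pm1\}^m}\langle\sigma,Gz\rangle$ as \citet{frw} do. The resulting
$\ell_\infty$ instance satisfies \eqref{eq:main} and takes
$\cO(2^{\tilde\cO(1/\epsilon^2)}\nnz(\A))$ time to write out.

\section{Sampling Non-PSD Hessians}\label{a:hess}
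Theorem~1 of \citet{frw} is independent of their regression theorem. The proof below uses the
same inequality as theirs and only shortens the calculation.

\begin{proposition}
Let $\UU$ be an orthonormal basis for the column span of $\B\in\CC^{n\times d}$, and let
$\ell_i=\|\UU_i\|_2^2$. Let $\epsilon,\delta\in(0,1)$. Form $\mathbf{C}$ from
$t\ge4\kappa d\epsilon^{-2}\ln(2d/\delta)$ independent rows, each equal to $\B_i/\sqrt{tq_i}$
with probability $q_i\ge\ell_i/(\kappa d)$. With probability at least $1-\delta$,
\[
  |\x^\top(\mathbf{C}^\top\mathbf{C}-\B^\top\B)\x|\le\epsilon\|\B\x\|_2^2
  \qquad\text{for all }\x\in\CC^d .
\]
\end{proposition}

\begin{proof}
Let $\mathbf{X}=\UU_i^\top\UU_i/q_i$ with probability $q_i$, and put $L=\kappa d$. Then
$\E\mathbf{X}=\UU^\top\UU$, $\|\mathbf{X}\|\le L$, and
$\E\mathbf{X}^*\mathbf{X}=\sum_{i:\,q_i>0}(\ell_i/q_i)\UU_i^*\UU_i\preceq L\mathbf{I}$. The
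conjugate matrix $\E\mathbf{X}\mathbf{X}^*$ obeys the same bound. Under these conditions, the
matrix Bernstein inequality \citep[Corollary~6.2.1]{tropp} says that the average $\mathbf{Y}$
of $t$ independent copies of $\mathbf{X}$ satisfies
\[
  \Pr(\|\mathbf{Y}-\E\mathbf{X}\|\ge\epsilon)
  \le2d\exp\Bigl(-\frac{t\epsilon^2/2}{L+2L\epsilon/3}\Bigr)\le\delta .
\]
Write $\B\x=\UU\mathbf{v}$, so that $\|\mathbf{v}\|_2=\|\B\x\|_2$. The quantity to be bounded
is $|\mathbf{v}^\top(\mathbf{Y}-\E\mathbf{X})\mathbf{v}|$.
\end{proof}

For real $\x$, this is their bound
$-\epsilon\B^*\B\preceq\mathbf{C}^\top\mathbf{C}-\B^\top\B\preceq\epsilon\B^*\B$, read as an
inequality of real quadratic forms. One takes the real part if $\mathbf{C}^\top\mathbf{C}$ is
not real. For a Hessian, each row of $\B$ is real or purely imaginary, and all these matrices
are real.

\end{document}
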